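# Optimizing Steady-State Simulations Without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to minimize the long-run cost of a simulated service system when only realized costs are observed. Wang and Zhang (2026) state that their on-trajectory learning algorithm converges almost surely to stationary designs under uniform geometric mixing and further regularity conditions. We show that a gradient identity behind this theorem is false, and we give a new algorithm with stronger guarantees. Given bounds on the smoothness and range of the objective, it converges almost surely whenever time averages converge in probability at almost every design. No rate and no uniformity across designs are needed. If an $m$-round average has error $O(m^{-a})$, its current iterate is $\epsilon$-stationary after $O(d^{1+1/(2a)}\epsilon^{-2-2/a})$ rounds of one run, although $a$ is unknown. For every $a\in(0,1)$, we prove a matching lower bound, with no logarithmic gap, once the dimension $d$ exceeds an arbitrarily small power of $1/\epsilon$.

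## 1. Introduction

Service systems are judged by how they perform after their participants have adjusted. A new price or subsidy changes behavior gradually, so a simulator must run for many rounds to reveal its lasting effect. Rounds are especially expensive when the participants are played by large language models (LLMs).

Wang and Zhang (2026), henceforth WZ, model such a simulator as a controlled Markov chain. Their on-trajectory learning (OTL) algorithm updates the design along one run. Their Theorem 1 asserts almost sure convergence to the stationary designs. It assumes bounded costs, a Lipschitz transition kernel, a regular solution of a Poisson equation, and geometric mixing that is uniform over states and designs. Simple behavioral models already violate the last condition.

**Example 1 (Heterogeneous Adjustment).** A firm sets a price $\theta$ in a bounded interval. Each round, a consumer of type $u\in(0,1)$ moves her reference price a fraction $u$ of the way toward $\theta$. Types have density $au^{a-1}$, where $a\in(0,1)$. After $t$ rounds at one price, the mean reference price is within a constant multiple of $\int_0^1(1-u)^tau^{a-1}du\le t^{-a}$ of $\theta$. A cost that is Lipschitz in this mean therefore has an $m$-round averaging error of $O(m^{-a})$. The state does not converge in total variation, and the firm is unlikely to know $a$.

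This leads to the question of this paper:

> *What must a simulator satisfy for its steady state to be optimized, and how many rounds does optimization take?*

### 1.1. Main Contributions

**1.1.1. Convergence.** We introduce audited trajectory learning (ATL). It converges almost surely under an averaging condition alone (Theorem 1). For a simulator that can be restarted, this condition says only that the objective is the limit of the time averages at almost every design. ATL uses a smoothness bound, and no algorithm can dispense with one at this level of generality (Proposition 3). A new algorithm is needed because OTL can converge to the worst feasible design (Proposition 2).

**1.1.2. Rates.** For any uniform averaging rate, ATL satisfies a finite-time bound for its current iterate without being told the rate (Theorem 2). Under WZ's mixing assumption, its stationarity error after $n$ rounds is almost surely $O(n^{-1/6})$.

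**1.1.3. Optimality.** For each averaging exponent $a\in(0,1)$, we determine the number of rounds needed on one run up to a constant factor, when the dimension is moderately large (Theorem 3). The lower bound applies to algorithms that know the rate. Adapting to an unknown rate thus costs only a constant factor.

### 1.2. Related Works

**1.2.1. Steady-State Optimization.** L'Ecuyer and Glynn (1994) analyze single-run optimization of a queue and observe that bounded run lengths can lead to the wrong limit. L'Ecuyer and Yin (1998) derive rates from given orders of bias and variance. Che et al. (2026) treat adaptive Markovian data with gradient access. Jin and Gao (2026) reduce finite-difference variance by coupling LLM actions.

The closest result to ours is that of Liu et al. (2024). They use $O(d^2\epsilon^{-6}\log(1/\epsilon))$ rounds to make a randomly selected iterate $\epsilon$-stationary in mean square. Their problem is unconstrained, their kernel is Lipschitz in total variation, and their schedule uses a known geometric mixing rate. We remove these conditions and the logarithm.

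**1.2.2. Zeroth-Order Optimization.** Given exact steady-state samples, Hikima and Takeda (2025) and Liu et al. (2026) obtain $O(d^2\epsilon^{-6})$. The latter leave lower bounds open. Prokhorov et al. (2026) study Markovian noise that does not respond to the decision. Oracles whose accuracy has a price are studied by Suvorikova et al. (2026) and, for convex problems with gradients, by Paing and Jacot (2026). Fiegel et al. (2020) adapt to an unknown price of accuracy in global optimization.

**1.2.3. Lower Bounds.** Our hard function builds on the chain of Carmon et al. (2020) and the smooth progress indicators of Arjevani et al. (2023). Xia and Yuan (2026) attach a hidden direction to each link and use gate corrections, nesting, and a log-Sobolev inequality to treat reusable samples. Our construction shares this architecture. Zhou et al. (2026) also use recursion to lower the dimension.

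Hiding a signal below an error tolerance follows Singer and Vondrák (2015) and Risteski and Li (2016). Our hard simulator adapts the lazy updates of Hardt and Rothblum (2010), and its analysis uses transcript counting as in Dwork et al. (2015).

Section 2 sets up the problem. Section 3 presents ATL and its convergence, Section 4 gives rates and lower bounds, and Section 5 concludes. The assumptions are in the Appendix and the proofs are in the Supplemental Material.

## 2. Problem Formulation

We minimize a long-run cost $f$ over a compact convex set $\Theta\subset\mathbb R^d$. The gradient of $f$ is $L$-Lipschitz, and its values on $\Theta$ differ by at most $\Delta$ (Assumption 1). We measure stationarity by

$$\mathcal G(\theta)=L\big(\theta-\Pi_\Theta(\theta-\nabla f(\theta)/L)\big),$$

where $\Pi_\Theta$ is the Euclidean projection. A design is *$\epsilon$-stationary* if $\|\mathcal G(\theta)\|\le\epsilon$. The zeros of $\mathcal G$ form WZ's target set $\Theta_0=\{\theta\in\Theta:0\in\nabla f(\theta)+\mathcal N_\Theta(\theta)\}$, where $\mathcal N_\Theta$ is the normal cone.

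### 2.1. Simulation Access

In each round, the designer submits a design and observes a cost whose law may depend on the whole past. Like OTL, we allow designs outside $\Theta$, but only in its closed $r$-neighborhood $\Theta^+$. Remark EC.1 removes this allowance.

A *hold* of length $m$ submits one design for $m$ consecutive rounds and returns the average cost $\bar Y$. On a *single run*, each hold continues from the previous one. *With restarts*, the simulator is reset to a fixed initial state before each hold.

In WZ's model, a round at $\theta$ moves a state $\xi\in\Xi$ by a kernel $\mathsf P_\theta$ and returns $F(\theta;\xi)$ at the new state. The objective is $f(\theta)=\int F(\theta;\xi)\,\mu_\theta(d\xi)$, where $\mu_\theta$ is the stationary law.

### 2.2. Averaging Conditions

Assumption 2 asks that $\bar Y\to f(\theta)$ in probability for almost every $\theta$, uniformly over what preceded the hold. With restarts, this uniformity is automatic. The assumption then holds for any positive Harris recurrent chain with integrable cost, including periodic chains and stable queues with such costs.

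Assumption 3, which is used only for rates, bounds the root mean square error of $\bar Y$ by a sequence $\omega(m)\to0$.

**Proposition 1.** *Consider WZ's model on a single run, under Assumption 1 and with $|F|\le C_F$.*

*(i) Suppose $\|\mathsf P_\theta^t(\xi,\cdot)-\mu_\theta\|_{\rm TV}\le C_M\gamma^t$ for all $\theta,\xi,t$, where $\gamma<1$. Then Assumption 3 holds with $\omega(m)=2C_F\sqrt{\tau/m}$ and $\tau=1+2C_M\gamma/(1-\gamma)$.*

*(ii) Suppose $\Xi$ is a compact metric space, $F$ is continuous, $(\theta,\xi)\mapsto\mathsf P_\theta(\xi,\cdot)$ is weakly continuous, and each stationary law is unique. Then Assumption 3 holds for some $\omega$.*

## 3. Algorithm

### 3.1. Technical Challenges

The first challenge is that one round does not reveal a steady-state gradient. For $d=1$, OTL draws $u_k\sim N(0,1)$ and $\xi_k^\pm\sim\mathsf P_{\theta_k\pm\delta_ku_k}(\xi_k,\cdot)$. It then sets

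$$G_k=\frac{F(\theta_k+\delta_ku_k;\xi_k^+)-F(\theta_k-\delta_ku_k;\xi_k^-)}{2\delta_k}\,u_k,\qquad\theta_{k+1}=\Pi_\Theta(\theta_k-\eta_kG_k),$$

and draws $\xi_{k+1}\sim\mathsf P_{\theta_k}(\xi_k,\cdot)$. Its stepsizes satisfy $\delta_k\to0$, $\sum\eta_k=\infty$, and $\sum\eta_k^2/\delta_k^2<\infty$.

**Proposition 2.** *Let $\Theta=[-1,1]$, $\Xi=\{0,1\}$, $q(\theta)=(2+\sin\theta)/4$, and $F(\theta;\xi)=\xi-q(\theta)/2$. In each round, keep the state with probability $3/4$, and otherwise redraw it from $\mathrm{Bernoulli}(q(\theta))$. Then $\Theta_0=\{-1\}$, but OTL converges almost surely to $1$, the maximizer of $f$.*

This system meets WZ's Assumptions 1–6, with transient gradient $H=-q'/4$. WZ infer from those assumptions that $\nabla f=\int H\,d\mu_\theta$. Here, however, $\nabla f=q'/2$.

Their Assumption 7 concerns a Poisson equation centered by means of that identity. If the equation is centered at $\int H\,d\mu_\theta$, the zero function satisfies the assumption, and their theorem fails. If solvability with centering $\nabla f$ is imposed as an extra hypothesis, the theorem covers only systems whose one-round and steady-state gradients agree on average.

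The second challenge is that transient bias cannot be observed. A finite difference divides this bias by the perturbation radius. Any prescribed sequence of radii may therefore shrink too fast for the system at hand.

### 3.2. Zeroth-Order Probes

The routine $\mathrm{Probe}(\theta,\delta,m)$ draws $w$ uniformly from the unit ball and, independently, a uniformly random orthonormal basis $u_1,\dots,u_d$. It holds each design $\theta+\frac\delta2(w\pm u_i)$ for $m$ rounds and records the average $\bar Y_i^\pm$. It returns $\hat{\mathcal G}$, where

$$g=\frac1\delta\sum_{i=1}^d(\bar Y_i^+-\bar Y_i^-)u_i,\qquad\hat{\mathcal G}=L\big(\theta-\Pi_\Theta(\theta-g/L)\big).$$

Random orthonormal directions are a known device (Feng and Wang 2023). The shift $w$ gives every tested design a bounded density. This keeps the algorithm from concentrating on the small set of designs whose averages are still poor.

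### 3.3. Audited Trajectory Learning

ATL runs in epochs $k=1,2,\dots$. In epoch $k$, *level* $j\ge0$ has parameters

$$\delta_j=r2^{-j},\qquad b_j=\Big\lceil\frac{\Delta}{k^3L\delta_j^2}\Big\rceil,\qquad m_j=\lfloor2^k/b_j\rfloor.$$

Finer levels take more steps and use shorter holds.

**Algorithm 1 (Epoch $k$ of ATL).** The inputs are $L,\Delta,r$, and $\theta_{k-1}\in\Theta$. Set $x=\theta_k=\theta_{k-1}$ and $j=0$. Repeat the following *batch* $8k$ times, stopping early if $m_j=0$.

1. *Descent.* Repeat $k^2b_j$ times: compute $\hat{\mathcal G}=\mathrm{Probe}(x,\delta_j,m_j)$ and replace $x$ by
$$x^+=x-\min\{1/L,\ \delta_j/\|\hat{\mathcal G}\|\}\,\hat{\mathcal G}.\tag{1}$$
2. *Nomination.* Choose $z$ uniformly among the $k^2b_j$ points $x$ just probed.
3. *Audit.* For each $i=0,\dots,j$, call $\mathrm{Probe}(z,\delta_i,2^k)$ $k$ times. Test $i$ passes if at least half of the outputs have norm at most $72L\delta_i$.
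4. *Update.* If all tests pass, set $\theta_k=z$ and increase $j$ by one.

The *current iterate* $\hat\theta_n$ is the output of the last epoch completed by round $n$.

Validating a random iterate follows Ghadimi and Lan (2013), and requiring agreement at all coarser scales follows Lepski (1991). The order of the levels also matters. Trustworthy levels come first and share a single budget $\Delta$ of possible descent. Later levels may move $x$ erratically, but their nominees must still pass the trustworthy tests.

### 3.4. Asymptotic Convergence

**Theorem 1.** *Under Assumptions 1 and 2, the ATL iterates satisfy $\mathrm{dist}(\hat\theta_n,\Theta_0)\to0$ almost surely.*

The theorem needs no Markov property, mixing, kernel continuity, Poisson equation, or moment condition. It does use the bound $L$, and this is unavoidable.

**Proposition 3.** *Let $\Theta$ be the unit ball in $\mathbb R^d$, $d\ge2$. No single algorithm, with or without restarts, converges in probability to $\Theta_0$ for all infinitely differentiable objectives with values in $[0,1]$ on $\Theta$ and all simulators satisfying Assumption 2.*

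Under WZ's assumptions, no constants need to be known; see Corollary 1.

## 4. Efficiency: Rates and Lower Bounds

Throughout this section, let $T=L\Delta/\epsilon^2$.

### 4.1. Convergence Rate

**Theorem 2.** *Let Assumptions 1 and 3 hold, and define*

$$M_\epsilon=\min\Big\{m\ge1:\ \omega(m)\le\frac{10^{-5}\epsilon^2}{L\sqrt d}\Big\}.$$

*There are an absolute constant $C$ and an almost surely finite random variable $N$, with $\mathbb P(N>n)\le C/\log^2(n/d)$ for $n\ge2d$, such that the following holds. For all $n\ge N$ and all $\epsilon\in(0,Lr]$,*

$$n\ge C\,d\,M_\epsilon\,(T+\log^3n)\quad\Longrightarrow\quad\|\mathcal G(\hat\theta_n)\|\le\epsilon.\tag{2}$$

Suppose $\omega(m)=\sigma m^{-a}$, $\epsilon^2\le L\sigma$, and $T\ge\log^3n$. Then the required number of rounds is of order

$$n^*=d\,\frac{L\Delta}{\epsilon^2}\Big(\frac{\sigma L\sqrt d}{\epsilon^2}\Big)^{1/a}.\tag{3}$$

Under geometric mixing, Proposition 1 gives $a=1/2$, and the order is

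$$n^*=\tau C_F^2\,d^2L^3\Delta\,\epsilon^{-6}.\tag{4}$$

**Corollary 1.** *Let Assumptions 1 and 3 hold with $\omega(m)=\sigma m^{-a}$, $a>0$. Then $\|\mathcal G(\hat\theta_n)\|=O(n^{-a/(2+2a)})$ almost surely. If $L$ and $\Delta$ are unknown, take any positive sequence $\ell_k\uparrow\infty$ and run epoch $k$ with $(\ell_k,\ell_kr^2)$ in their place. Then $\|\mathcal G(\hat\theta_n)\|=O(\ell_nn^{-a/(2+2a)})$ almost surely.*

### 4.2. Optimality

In the next theorem, algorithms may be randomized, may observe the simulator's state, and may know all parameters in the statement.

**Theorem 3.** *Fix an integer $p\ge1$ and $a\in(0,1)$. There are constants $c,C>0$, depending only on $p$ and $a$, with the following property. Let $\Theta$ be the centered ball of radius $r=\sqrt{\Delta/L}$, and suppose*

$$T\ge C,\qquad d\ge C\,T^{1/p}\log n^*.\tag{5}$$

*In each setting below, every algorithm that uses at most $cn^*$ rounds fails, with probability at least $1/2$, to return an $\epsilon$-stationary design on some instance satisfying Assumption 1.*

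*(i) The quantity $n^*$ is given by (3), and $\epsilon^2\le cL\sigma$. The algorithm uses a single run. The instance satisfies Assumption 3 with $\omega(m)=\sigma m^{-a}$.*

*(ii) The quantity $n^*$ is given by (4), with $C_F\ge\Delta$, $C_M=1$, and $\gamma\in[0,1)$. The algorithm may reset the state arbitrarily. The instance is a two-state chain with a Lipschitz kernel that satisfies the hypotheses of Proposition 1(i).*

Theorems 2 and 3 match up to a constant factor when, in addition, $T\ge\log^3n^*$. Since $p$ is arbitrary, no guarantee that is polynomial in $d$ can have a smaller exponent of $1/\epsilon$ in these settings.

The proof forces the algorithm to locate about $T$ hidden directions in sequence. In part (i), the simulator answers from its own approximation of the current direction and corrects that approximation only when its accuracy promise requires it. Short holds rarely trigger a correction. We show that each direction costs as many rounds as about $d$ holds of accuracy $\epsilon^2/(L\sqrt d)$.

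## 5. Concluding Remarks

Convergence of time averages, together with bounds on smoothness and range, is enough for almost sure convergence to stationary designs. The averaging rate determines the cost of optimization and need not be known.

Three limitations remain. Our lower bounds require the dimension to grow, so we do not claim optimality for fixed $d$. Theorem 3(i) leaves open how much restarts could save. Finally, the constants in ATL were chosen for the proof, and we have not tested the algorithm numerically.

## Appendix. Assumptions

**Assumption 1 (Objective).** The set $\Theta$ is compact and convex, $\nabla f$ is $L$-Lipschitz on $\Theta^+$, and $\max_\Theta f-\min_\Theta f\le\Delta$. We also take $Lr^2\le\Delta$, which can be arranged by reducing $r$.

Below, $\bar Y$ is the average from a hold of length $m$ at $\theta$. The symbol $\mathcal F$ denotes any history preceding that hold, including the algorithm's random choices.

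**Assumption 2 (Averaging).** There are measurable functions $\pi_m:\Theta^+\to[0,1]$, tending to zero Lebesgue almost everywhere, such that $\mathbb E[\min\{1,|\bar Y-f(\theta)|\}\mid\mathcal F]\le\pi_m(\theta)$.

**Assumption 3 (Averaging Rate).** There is a nonincreasing sequence $\omega(m)\to0$ such that $\mathbb E[(\bar Y-f(\theta))^2\mid\mathcal F]\le\omega(m)^2$ for all $\theta\in\Theta^+$.

# Supplemental Material

We use three standard facts about a uniform unit vector $v\in\mathbb R^D$, $D\ge2$ (Ball 1997, Lemma 2.2; Bakry et al. 2014).

- *Cap bound.* For a unit vector $y$ and $t\ge0$, $\mathbb P(\langle v,y\rangle\ge t)\le e^{-Dt^2/2}$.
- *Poincaré inequality.* For $\varphi\in C^1$, $\mathrm{Var}\,\varphi(v)\le\mathbb E\|\nabla\varphi(v)\|^2/(D-1)$.
- *Log-Sobolev inequality.* For positive $\varphi\in C^1$, $\mathbb E[\varphi\log(\varphi/\mathbb E\varphi)]\le\mathbb E[\|\nabla\varphi\|^2/\varphi]/(2(D-1))$.

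## EC.1. Proofs of the Propositions

**Proof of Proposition 1.** Let $\bar F_\theta=F(\theta;\cdot)-f(\theta)$ and $\beta(l)=\sup_{\theta,\xi}|\sum_{t=1}^l\mathsf P_\theta^t\bar F_\theta(\xi)|$. Expanding the square and conditioning on the earlier time gives, from any initial state,

$$\mathbb E\Big(\sum_{t=1}^m\bar F_\theta(\xi_t)\Big)^2\le4C_F^2m+4C_F\sum_{l<m}\beta(l).$$

In case (i), $\beta(l)\le2C_FC_M\gamma/(1-\gamma)$, which gives the claim.

In case (ii), it suffices to show that $\beta(l)/l\to0$. Take any sequence $(l_i,\theta_i,\xi_i)$ with $l_i\to\infty$. Along a subsequence, $\theta_i\to\theta$ and the measures $l_i^{-1}\sum_{t=1}^{l_i}\mathsf P^t_{\theta_i}(\xi_i,\cdot)$ converge weakly. For continuous $\varphi$, compactness gives $\mathsf P_{\theta_i}\varphi\to\mathsf P_\theta\varphi$ uniformly. The limit measure is therefore invariant, so it equals $\mu_\theta$. Since $\bar F_{\theta_i}\to\bar F_\theta$ uniformly, the corresponding averages tend to $\int\bar F_\theta\,d\mu_\theta=0$. ∎

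**Proof of Proposition 2.** The stationary law is $\mathrm{Bernoulli}(q(\theta))$. Hence $f=q/2$ has a positive derivative on $\Theta$, and $\Theta_0=\{-1\}$. The expected next cost from state $\xi$ is $\frac34\xi-\frac14q(\theta)$. Since $\mathbb E[u\sin(\delta u)]=\delta e^{-\delta^2/2}$,

$$\mathbb E[G_k\mid\text{past}]=-\tfrac1{16}e^{-\delta_k^2/2}\cos\theta_k\le-c$$

for a constant $c>0$.

Let $\zeta_k=\eta_k(G_k-\mathbb E[G_k\mid\text{past}])$. Because $|G_k|\le|u_k|/\delta_k$, the martingale $\sum\zeta_k$ is bounded in $L^2$ and converges almost surely. The distance $x_k=1-\theta_k$ satisfies $x_{k+1}\le(x_k-c\eta_k+\zeta_k)_+$. Thus, for $n>k$,

$$x_n\le\max\Big\{2+\sum_{i=k}^{n-1}(\zeta_i-c\eta_i),\ \max_{k<l\le n}\sum_{i=l}^{n-1}\zeta_i\Big\}.$$

The first term tends to $-\infty$ as $n\to\infty$. The second tends to zero as $k\to\infty$, uniformly in $n$. Hence $x_n\to0$. ∎

**Proof of Proposition 3.** Let $f(\theta)=\|\theta\|^2$, whose only stationary design is $0$, and fix $z$ with $\|z\|=1/2$. Take a smooth vector field that equals $-z$ on the segment $[0,z]$ and vanishes outside its $1/(4l)$-neighborhood. Its time-one flow $\Phi_l$ is a diffeomorphism that preserves $\Theta$ and sends $z$ to $0$. The function $f_l=f\circ\Phi_l$ equals $f$ near the boundary, and its only stationary design is $z$.

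Suppose the claimed algorithm exists. We choose times $0=t_0<t_1<\cdots$ inductively. Let $t$ count rounds since the start or the latest restart. Simulator $\mathcal S_l$ returns $f_i(\theta)$ when $t_{i-1}<t\le t_i$ and $i<l$, and it returns $f_l(\theta)$ when $t>t_{l-1}$. It satisfies Assumption 2 with objective $f_l$. We can therefore choose $t_l>t_{l-1}$ such that $\mathbb P(\|\hat\theta_{t_l}-z\|<1/4)\ge1/2$ under $\mathcal S_l$.

Let $\mathcal S_\infty$ return $f_i(\theta)$ on $(t_{i-1},t_i]$ for every $i$. Off the segment $[0,z]$, which is a null set, $f_i(\theta)=f(\theta)$ for all large $i$. So $\mathcal S_\infty$ satisfies Assumption 2 with objective $f$. It agrees with $\mathcal S_l$ during the first $t_l$ rounds. Hence $\mathbb P(\|\hat\theta_{t_l}\|>1/4)\ge1/2$ for every $l$, a contradiction. ∎

## EC.2. Proofs of Convergence

### EC.2.1. Technical Lemmas

For a probe at $\theta$, let $e=\|g-\nabla f(\theta)\|$. Projections are nonexpansive, so $\|\hat{\mathcal G}-\mathcal G(\theta)\|\le e$. Put $K=\max_\Theta\|\nabla f\|+10Lr$.

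Call a pair $(\delta,m)$ *reliable* if $\mathbb E[\min\{e,K\}^2\mid\mathcal F]\le9L^2\delta^2$ for every $\theta\in\Theta$ and every history preceding the probe. Call level $j$ *reliable in epoch $k$* if $m_j\ge1$ and both $(\delta_j,m_j)$ and $(\delta_j,2^k)$ are reliable.

**Lemma EC.1.** *Let Assumption 1 hold and let $\delta\le r$.*

*(i) Under Assumption 2, $(\delta,m)$ is reliable for all sufficiently large $m$.*

*(ii) Under Assumption 3, $(\delta,m)$ is reliable whenever $2\sqrt d\,\omega(m)\le L\delta^2$.*

*Proof.* Condition on the history before the probe. Put $x=\theta+\delta w/2$ and

$$\varphi(u)=\frac{f(x+\delta u/2)-f(x-\delta u/2)}{\delta}-\langle\nabla f(x),u\rangle.$$

This function is odd, and $\|\nabla\varphi\|\le L\delta/2$ on the unit ball. The Poincaré inequality gives $\mathbb E\sum_i\varphi(u_i)^2\le2(L\delta/2)^2$ for $d\ge2$. The same bound is immediate for $d=1$. Also, $\|\nabla f(x)-\nabla f(\theta)\|\le L\delta/2$.

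Let $\varepsilon_i^\pm$ be the errors of the $2d$ hold averages. Then $e\le e_0+e_1$, where

$$(\mathbb Ee_0^2)^{1/2}\le\tfrac{1+\sqrt2}2L\delta\le\tfrac54L\delta,\qquad e_1^2=\delta^{-2}\sum_i(\varepsilon_i^+-\varepsilon_i^-)^2.$$

Under Assumption 3, $\mathbb Ee_1^2\le4d\,\omega(m)^2/\delta^2$. This proves (ii).

For (i), each tested design has a density bounded by $1/V_\delta$, where $V_\delta$ is the volume of a ball of radius $\delta/2$. By dominated convergence,

$$\mathbb E\min\{1,|\varepsilon_i^\pm|\}\le V_\delta^{-1}\int_{\Theta^+}\pi_m\longrightarrow0.$$

The bound depends on neither $\theta$ nor the history. So $\mathbb E\min\{e_1,K\}^2\to0$ uniformly. Since $\min\{e,K\}\le e_0+\min\{e_1,K\}$, part (i) follows. ∎

**Lemma EC.2.** *A step (1) with radius $\delta$ stays in $\Theta$ and satisfies*

$$\delta\|\mathcal G(x)\|\le f(x)-f(x^+)+2\delta\min\{e,K\}+L\delta^2.$$

*Proof.* The point $x^+$ lies between $x$ and $\Pi_\Theta(x-g/L)$, and $\|x^+-x\|\le\delta$. Write $x^+=x-\lambda\hat{\mathcal G}$. The projection inequality gives $\langle g,\hat{\mathcal G}\rangle\ge\|\hat{\mathcal G}\|^2$. By smoothness,

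$$f(x^+)\le f(x)-\lambda\|\hat{\mathcal G}\|^2+\delta e+L\delta^2/2.$$

For either value of $\lambda$, we have $\lambda\|\hat{\mathcal G}\|^2\ge\delta\|\hat{\mathcal G}\|-L\delta^2/4$. Together with $\|\hat{\mathcal G}\|\ge\|\mathcal G(x)\|-e$, this proves the claim with $e$ in place of the minimum. The claim with $K$ follows from $\|\mathcal G(x)\|\le K$ and $f(x^+)-f(x)\le K\delta$. ∎

**Lemma EC.3.** *Epoch $k$ uses at most $64dk^32^k$ rounds. If levels $0,\dots,j^*$ are reliable in epoch $k$, then*

$$\mathbb P\big(\|\mathcal G(\theta_k)\|>81L\delta_{j^*}\big)\le Ck^{-3}$$

*for an absolute constant $C$.*

*Proof.* Since $Lr^2\le\Delta$, the condition $m_j\ge1$ implies $4^j\le k^32^k\le16^k$. So at most $3k$ levels have $m_j\ge1$. A descent uses at most $2dk^22^k$ rounds and an audit at most $6dk^22^k$. This gives the first claim.

Call a batch *early* if its level is at most $j^*$. The early batches form an initial segment of the epoch.

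*Descent.* For an early batch $s$ at level $j$, let $A_s$ and $E_s$ be the averages over its steps of $\|\mathcal G(x)\|/(L\delta_j)$ and $\min\{e,K\}/(L\delta_j)$. Let $f_{s-1},f_s\in[0,\Delta]$ be the values of $f(x)-\min_\Theta f$ before and after the batch. Lemma EC.2 gives

$$A_s\le\lambda_s(f_{s-1}-f_s)+2E_s+1,\qquad\lambda_s=\frac1{k^2b_jL\delta_j^2}\le\frac k\Delta.$$

The weights $\lambda_s$ are nondecreasing because $b_{j+1}\le4b_j$. Summation by parts therefore yields $\sum_s\lambda_s(f_{s-1}-f_s)\le k$.

Each term averaged in $E_s$ has conditional mean at most $3$ and conditional variance at most $9$. So $\sum_sE_s$ is at most $24k$ plus a martingale of variance at most $8k\cdot9/k^2$. By Chebyshev's inequality, $\sum_sE_s\le27k$ except with probability $8/k^3$. On this event, $\sum_sA_s\le k+54k+8k=63k$.

*Nomination.* Call the nominee of an early batch *bad* if $\|\mathcal G(z)\|>63L\delta_j$. Given the past and the descent, this has probability at most $A_s/63$. These probabilities sum to at most $k$ on the preceding event. By the Azuma–Hoeffding inequality, there are at most $3k$ bad nominees, except with additional probability $e^{-k}$.

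*Audit.* Consider any test $i\le j^*$ in any batch, early or not. Each of its probes has $e>9L\delta_i$ with conditional probability at most $1/9$. The probability that this happens in at least half of the $k$ probes is at most $2^k9^{-k/2}$. Hence, except with probability $24k^2(2/3)^k$, every such test has $e\le9L\delta_i$ in a strict majority of its probes. In that case, test $i$ passes if $\|\mathcal G(z)\|\le63L\delta_i$ and fails if $\|\mathcal G(z)\|>81L\delta_i$.

Suppose none of the three exceptional events occurs. Every early nominee that is not bad raises the level. So there are at most $3k+(j^*+1)\le6k<8k$ early batches, and some nominee is accepted at level $j^*$. That nominee and all those accepted later pass test $j^*$. Thus $\|\mathcal G(\theta_k)\|\le81L\delta_{j^*}$. ∎

### EC.2.2. Proof of Theorem 1

Fix $j^*$. For all large $k$, we have $b_j=1$ and $m_j=2^k$ for every $j\le j^*$. By Lemma EC.1(i), these levels are reliable for all large $k$. Lemma EC.3 and the Borel–Cantelli lemma give $\limsup_k\|\mathcal G(\theta_k)\|\le81L\delta_{j^*}$ almost surely. Since $j^*$ is arbitrary, $\mathcal G(\theta_k)\to0$. Continuity of $\mathcal G$ and compactness of $\Theta$ complete the proof. ∎

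### EC.2.3. Proofs of Theorem 2 and Corollary 1

Let $j^*(k)$ be the largest $j$ such that levels $0,\dots,j$ are reliable in epoch $k$. Say that epoch $k$ *fails* if this index exists and $\|\mathcal G(\theta_k)\|>81L\delta_{j^*(k)}$. Let $k^*$ be the first index from which no epoch fails, and set $N=128d(k^*)^32^{k^*}$.

Let $k_n$ be the largest $k$ with $128dk^32^k\le n$. We may assume $n\ge256d$, since the theorem is otherwise trivial for large $C$. By Lemma EC.3, the first $k_n$ epochs are complete by round $n$. Moreover,

$$k_n^32^{k_n}\ge\frac n{2048d},\qquad k_n\le\log_2n,\qquad\mathbb P(N>n)\le\sum_{k\ge k_n}Ck^{-3}\le\frac{C'}{\log^2(n/d)}.$$

Given $\epsilon$, choose $j$ with $\epsilon/162<L\delta_j\le\epsilon/81$. Then $b_j\le1+162^2T/k^3$. For large $C$, the premise of (2) implies

$$2^k\ge M_\epsilon(1+162^2T/k^3)$$

at $k=k_n$, and hence at every $k\ge k_n$. For these $k$, we have $m_j\ge M_\epsilon$. Since $2\cdot162^2<10^5$, Lemma EC.1(ii) shows that level $j$ is reliable. Coarser levels have larger radii and holds at least as long, so they are reliable too. If $n\ge N$, no epoch $k\ge k_n$ fails. This proves Theorem 2.

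The first claim of Corollary 1 follows by taking $\epsilon$ to be a large multiple of $n^{-a/(2+2a)}$.

For the second claim, $(\ell_k,\ell_kr^2)$ are valid bounds for all large $k$, and $b_j=\lceil4^j/k^3\rceil$. By Lemma EC.1(ii), there is a constant $c'>0$, depending on the instance, such that all levels with $4^j\le c'(k^32^k)^{a/(1+a)}$ are reliable for large $k$. The norm of $\mathcal G$ is nondecreasing in its parameter $L$ (Beck 2017, Theorem 10.9). Lemma EC.3 and the Borel–Cantelli lemma therefore give

$$\|\mathcal G(\theta_k)\|=O\big(\ell_k(k^32^k)^{-a/(2+2a)}\big)\quad\text{almost surely.}$$

The index of the last epoch completed by round $n$ lies between $k_n$ and $n$, which gives the claim. ∎

**Remark EC.1 (Feasible Designs).** Suppose $\Theta$ has diameter $D_\Theta\ge r$ and contains a ball of radius $\varrho$ around $\bar\theta$. Compute $g$ at the center $\theta+\delta(\bar\theta-\theta)/(2D_\Theta)$ with radius $\delta\varrho/(2D_\Theta)$. By convexity, all tested designs lie in $\Theta$. The bound on $e_0$ becomes at most $\frac12L\delta+\frac5{16}L\delta$, and the factor $1/\delta$ in $e_1$ is multiplied by $2D_\Theta/\varrho$. Thus Theorem 1 holds with assumptions on $\Theta$ alone. So does Theorem 2, with $\omega$ multiplied by $2D_\Theta/\varrho$.

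## EC.3. Proof of the Lower Bounds

Constants in this section, including those implicit in $\asymp$, depend only on $p$ and $a$. Let $D=\lfloor d/(p+1)\rfloor$, and let $B\le D/2$ be a positive even integer to be chosen.

### EC.3.1. The Hard Objective

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi(z)=S(z-2)$. Fix a smooth $\phi:\mathbb R\to[0,22]$ such that $\phi'$ has compact support, $0\le\phi'\le4$, and $\phi(z)=9+4z$ on $[-2,3]$.

For $z\in\mathbb R^B$, set $z_0=3$ and define the *gates*

$$g_j(z)=\psi(z_{j-1})\Big[1-S\Big(\sum_{i\ge j}(|z_i|-1)_+^2\Big)\Big],\qquad j=1,\dots,B.$$

If $g_j(z)>0$, then $z_{j-1}>2$ and $|z_i|<2$ for all $i\ge j$. So at most one gate is positive at any point. A gate that vanishes also has zero gradient, because it is nonnegative.

The inner sum has a 2-Lipschitz gradient, whose norm is at most $2$ wherever the sum is at most $1$. Hence $\nabla g_j$ is bounded and Lipschitz with an absolute constant $C_1\ge1$. Put

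$$\kappa=\frac1{144C_1},\qquad c_0=\frac\kappa{26\|S'\|_\infty},\qquad\alpha_*=(\kappa/16)^p,$$

$$Q(z,t)=\kappa t-c_0\,[\phi(z/c_0)-9]\,[1-S(t-13)].$$

For $|t|\le23$, direct computation gives

$$|Q|\le\frac1{4C_1},\qquad\frac\kappa2\le\partial_tQ\le\frac{3\kappa}2,\qquad|\partial_zQ|\le4\cdot\mathbf 1\{t<14\}.\tag{EC.1}$$

For $\rho\ge1$, let $\chi(x)=[1-S(\|x\|/\rho-1)]\,x$ on $\mathbb R^D$. This map is the identity on the ball of radius $\rho$ and satisfies $\|\chi\|\le2\rho$. Its first two derivatives are bounded by absolute constants.

A *potential of depth $0$* is $V(x)=\phi(\langle v,\chi(x)\rangle)$, where $v\in\mathbb R^D$ is a unit vector. A *potential of depth $l$* is built from orthonormal *keys* $u_1,\dots,u_B\in\mathbb R^D$ and potentials $V_1,\dots,V_B$ of depth $l-1$. For $(x,x')\in\mathbb R^D\times\mathbb R^{lD}$, it is

$$V(x,x')=\frac WB,\qquad W=\sum_{j=1}^B\Big[\psi(z_{j-1})\phi(z_j)+g_j(z)\,Q\big(z_j,V_j(\sqrt B\,x')\big)\Big],\tag{EC.2}$$

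where $z_j=\sqrt B\langle u_j,\chi(x)\rangle$. The term $Q$ cancels the slope along the next key until $V_j$ has been raised above $13$.

**Lemma EC.4.** *There is a constant $\rho$ such that every potential $V$ of depth $l\le p$ has the following properties.*

*(i) We have $|V|\le23$. The gradient $\nabla V$ is bounded and Lipschitz, with constants independent of $B$ and $D$.*

*(ii) If $V(X)<21$ and $\alpha_*\le\alpha\le(\kappa/16)^l$, then*

$$\|\alpha X-\nabla V(X)\|\ge\alpha_*(\kappa/16)^lB^{-l/2}.$$

*Proof.* (i) We use induction on $l$; depth $0$ is clear. Each summand of $W$ lies in $[-1,23]$.

View $W$ as a function of $(z,\sqrt Bx')$. The sum $\sum_j\psi(z_{j-1})\phi(z_j)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Each gated term has a bounded Lipschitz gradient by induction. At any two points, at most two gated terms have a nonzero gradient. Thus $\nabla W$ has norm $O(\sqrt B)$ and Lipschitz constant $O(1)$. The scaling in (EC.2) makes both bounds $O(1)$, and composition with $\chi$ preserves them.

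By (EC.1), the same computation bounds the gradient in the first block, $\|\nabla_xV\|$, by an absolute constant $C_2$ that does not depend on $\rho$. We take $\rho=(C_2+1)/\alpha_*$.

(ii) If $\|x\|\ge\rho$, then $\|\alpha x-\nabla_xV\|\ge1$. So assume $\|x\|<\rho$, where $\chi$ is the identity.

At depth $0$, the condition $V<21$ gives $z=\langle v,x\rangle<3$. The component of $\alpha x-\nabla V$ along $v$ is $\alpha z-\phi'(z)$. This is at most $-1$ if $z\ge-2$, and at most $-2\alpha_*$ otherwise.

At depth $l\ge1$, some $z_i$ is below $3$, since otherwise all gates vanish and $V\ge21$. Take the first such $i$, so that $\psi(z_{i-1})=1$. The component of $\alpha X-\nabla V$ along $u_i$ is $(\alpha z_i-\partial_{z_i}W)/\sqrt B$.

If $z_i<-2$, every gate that depends on $z_i$ vanishes. Then $\partial_{z_i}W\ge0$, and the component is at most $-2\alpha_*/\sqrt B$.

If $-2\le z_i<3$, then (EC.1) and $\psi',\phi\ge0$ give

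$$\alpha z_i-\partial_{z_i}W\le3-4+\tfrac14+4g_i(z)\,\mathbf 1\{V_i(X')<14\},\qquad X'=\sqrt Bx'.$$

This is at most $-1/4$ unless $g_i(z)>1/8$ and $V_i(X')<14$. In that remaining case, gate $i$ is the only positive gate. With $\lambda=g_i\,\partial_tQ\in[\kappa/16,1]$,

$$\alpha x'-\nabla_{x'}V=\frac\lambda{\sqrt B}\Big(\frac\alpha\lambda X'-\nabla V_i(X')\Big).$$

Since $\alpha_*\le\alpha/\lambda\le(\kappa/16)^{l-1}$, the induction hypothesis finishes the proof. ∎

**Scaling.** Let $V$ have depth $p$, and let it ignore any unused coordinates of $\mathbb R^d$. Put $h(X)=\frac{\alpha_*}2\|X\|^2-V(X)$. Let $C_0\ge6$ be a constant that bounds both $\|\nabla V\|$ and the Lipschitz constant of $\nabla h$. Choose a constant $R\ge C_0/\alpha_*$ with $R^2\ge23+2\rho$. Define

$$f(\theta)=\eta\,h(X),\qquad X=R\theta/r,\qquad\eta=\frac\Delta{C_0R^2}.$$

Then $\nabla f$ is $L$-Lipschitz. On $\Theta^+$ we have $|h|\le3R^2$, so $|f|\le\Delta/2$, and Assumption 1 holds.

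For $\theta\in\Theta$, the point $X-\nabla h(X)/C_0$ is a convex combination of $X$ and $\nabla V(X)/\alpha_*$. Both have norm at most $R$. Thus $\theta-\nabla f(\theta)/L\in\Theta$ and $\mathcal G=\nabla f$. Lemma EC.4 now gives

$$V(X)<21\quad\Longrightarrow\quad\|\mathcal G(\theta)\|\ge\frac{\alpha_*^2}{C_0R}\sqrt{L\Delta}\,B^{-p/2}.\tag{EC.3}$$

Let $B$ be the largest even integer for which the right side exceeds $\epsilon$. By (5), $2\le B\le D/2$ and $B^p\asymp T$. We also put $\zeta=2\rho\eta B^{-p}\asymp\epsilon^2/L$.

### EC.3.2. Reduction to One Hidden Direction

The potential $V$ is described by a $B$-ary tree. Each internal node carries keys, and each leaf $J$ carries a unit vector $v_J$. We draw all key frames and leaf vectors independently and uniformly. Leaf $J$ enters $V$ through $\phi(\langle v_J,y\rangle)$. Here $y=y(X)$ is $\chi$ applied to $B^{p/2}$ times the last block of $X$, so $\|y\|\le2\rho$.

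The *phases* are the $H=(B/2)^p$ leaves in $\{1,\dots,B/2\}^p$, in lexicographic order. Fix a phase $J$. At each node on the path to $J$, let $j$ be the child taken. Call the keys $u_j,\dots,u_B$ *sealed*. Call the keys $u_1,\dots,u_{j-1}$, and all data in the first $j-1$ subtrees, *open*. The set of open data grows with $J$ and does not contain $v_J$.

**Lemma EC.5.** *For each phase $J$ there is a function*

$$h_J(X)=A_J(X)-\beta_J(X)\langle v_J,y\rangle,\qquad0\le\beta_J\le B^{-p},$$

*where $A_J$ and $\beta_J$ depend only on the open data and $|h_J|\le3R^2$ for $\|X\|\le2R$. Suppose $|\langle v_J,y\rangle|\le1$ and every sealed key has coordinate $|z_i|\le c_0$. Then $h(X)=h_J(X)$ and $V(X)\le13$.*

*Proof.* Under the stated conditions, the leaf potential equals $9+4\langle v_J,y\rangle\le13$. Move up the path, and suppose that the child taken has $V_j\le13$.

In (EC.2), the summands with index above $j$ vanish. Those with index below $j$ are unchanged when $z_j,\dots,z_B$ are set to zero. Summand $j$ equals

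$$\psi(z_{j-1})(9+4z_j+\kappa V_j-4z_j)=\psi(z_{j-1})(9+\kappa V_j).$$

The potential at this node is at most $23j/B\le13$, so the induction continues.

Now use these simplified expressions at every $X$ to define $\tilde V$, and set $h_J=\frac{\alpha_*}2\|X\|^2-\tilde V$. The function $\tilde V$ is affine in $\langle v_J,y\rangle$. Its slope lies between $0$ and $4(\kappa/B)^p\le B^{-p}$, and its intercept is at most $13$ in absolute value. So $|\tilde V|\le13+2\rho\le R^2$. ∎

A run starts in the first phase. When a design is submitted, and before it is answered, we advance the phase for as long as $|\langle v_J,y\rangle|>1$. We treat the algorithm's output as one more query.

The two simulators below are defined in terms of $h$. Their *censored* versions replace $h$ by $h_J$ during phase $J$. Call a phase *short* if it is exited by one of the first $n_0$ queries tested against it.

**Lemma EC.6.** *Consider either simulator below, with $1\le n_0\le n^*$. Suppose that each phase of the censored run is short with probability at most $1/8$. Then an algorithm that uses $n\le Hn_0/2-1$ rounds returns a design with $\|\mathcal G\|>\epsilon$ with probability at least $1/2$.*

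*Proof.* By Markov's inequality, at most $H/2$ phases are short with probability at least $3/4$. Exiting all phases then takes more than $Hn_0/2$ queries, so the output is processed in some phase.

Fix a phase $J$ and a query index. Stop the censored run when it exits $J$. Its queries up to that point depend only on the data open at $J$, the leaf vectors, and the randomness of the algorithm and simulator. Given these, each key sealed at $J$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. By the cap bound, its coordinate at that query exceeds $c_0$ in absolute value with probability at most

$$2\exp\Big(-\frac{Dc_0^2}{16\rho^2B}\Big).$$

There are at most $(n+1)HpB$ combinations of query, phase, and key. By (5), with $C$ large, the union of these events has probability at most $1/4$.

Outside this union, Lemma EC.5 shows that the true and censored runs coincide when driven by the same randomness. With probability at least $1/2$, the output therefore has $V\le13$, and (EC.3) applies. ∎

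To bound the probability that phase $J$ is short, condition on the run up to its start, the algorithm's seed, and all tree data other than $v=v_J$. The vector $v$ remains uniform. Continue for $n_0$ queries as if the phase never ended; this does not affect whether it is short.

For any *fixed* list of $n_0\le n^*$ queries, the cap bound and (5) give

$$\mathbb P\big(\text{some listed query has }|\langle v,y\rangle|>1\big)\le2n_0e^{-D/(8\rho^2)}\le e^{-c_1D},\qquad c_1=\frac1{16\rho^2}.\tag{EC.4}$$

### EC.3.3. Proof of Theorem 3(i)

**The simulator.** Put $m_0=((1-a)\sigma/(2\zeta))^{1/a}$. The condition $\epsilon^2\le cL\sigma$ ensures that $m_0\ge1$.

The *age* $s$ is the number of consecutive rounds, including the present one, in which the current design has been submitted. Let $\ell(s)$ be the largest integer $\ell\ge1$ with $s\ge m_02^{\ell/a}$, or $0$ if there is none. Then $\ell(1)=0$, the function $\ell$ increases by at most one per round, and $2^{-\ell(s)}\le2(m_0/s)^a$.

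The simulator stores the phase $J$ and a vector $w$, which is set to zero at the start of each phase. Phases change only at age $1$. Put $\hat y=y/\|y\|$, or $\hat y=0$ if $y=0$.

Whenever $\ell(s)$ increases to a new value $\ell$, the simulator performs a *check*. It computes $e=\langle v_J-w,\hat y\rangle$. The *outcome* is $q=\mathrm{sign}(e)$ if $|e|>2^{-\ell}$, and $q=0$ otherwise. It then replaces $w$ by $w+q2^{-\ell}\hat y$. In every round, after any check, it returns

$$Y=\eta\big[h(X)+\beta_J(X)\langle v_J-w,y\rangle\big].$$

After the last phase, it returns $f(\theta)$. The algorithm may observe the design, age, phase, $w$, and $Y$, which together form a Markov state.

**Accuracy.** A nonzero outcome lowers $\|v_J-w\|^2$ by $2^{1-\ell}|e|-4^{-\ell}\ge4^{-\ell}$. Hence $\|v_J-w\|\le1$ throughout. By induction on the age, $|\langle v_J-w,\hat y\rangle|\le2^{-\ell(s)}$ when the cost is returned. Indeed, this quantity is at most $2^{1-\ell}$ before a check at level $\ell$, and thus at most $2^{-\ell}$ after it.

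It follows that $|Y-f(\theta)|\le2\zeta(m_0/s)^a$ for every tree and every history. The average over a hold of length $m$ has error at most $2\zeta m_0^am^{-a}/(1-a)=\sigma m^{-a}$. So Assumption 3 holds.

**Length of a phase.** The censored cost is $\eta[A_J-\beta_J\langle w,y\rangle]$, which depends on $v$ only through $w$. Under our conditioning, the $n_0$ queries and the final $w$ are therefore determined by the *transcript* of check outcomes.

For a transcript, let $E=\sum q^24^{-\ell}$, summed over its checks. Any $v$ that produces it satisfies $\|v-w\|^2\le1-E$. Hence

$$2\langle v,w\rangle\ge\|w\|^2+E\ge2\|w\|\sqrt E,$$

and $w\ne0$ if $E>0$. By the cap bound, the transcript has probability at most $e^{-DE/2}$. By (EC.4), the probability that it occurs and the phase is short is also at most $e^{-c_1D}$. Taking the geometric mean of these two bounds gives

$$\mathbb P(\text{short})\le e^{-c_1D/2}\sum_{\text{transcripts}}e^{-DE/4}.\tag{EC.5}$$

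To bound the sum, generate a transcript artificially. At a check of level $\ell$, draw $q\in\{-1,0,1\}$ with probability $e^{-Dq^24^{-\ell}/4}/Z_\ell$, where $Z_\ell=1+2e^{-D4^{-\ell}/4}$. A given transcript then has probability $e^{-DE/4}/\prod Z_\ell$, with the product taken over its checks. These probabilities sum to at most one.

Each check of level $\ell$ needs its own stretch of at least $m_02^{\ell/a}$ rounds. Therefore

$$\log\sum_{\text{transcripts}}e^{-DE/4}\le\frac{2n_0}{m_0}\sum_{\ell\ge1}2^{-\ell/a}e^{-D4^{-\ell}/4}\le\frac{C_3n_0}{m_0D^{1/(2a)}}.$$

The last step holds because the sum of $x^{1/(2a)}e^{-x/4}$ over any geometric progression with ratio $4$ is bounded by a constant.

Take $n_0=\lfloor c_2m_0D^{1+1/(2a)}\rfloor$, with $c_2\le c_1/(4C_3)$ small enough that $n_0\le n^*$. For large $C$ in (5), inequality (EC.5) gives $\mathbb P(\text{short})\le e^{-c_1D/4}\le1/8$. Since $Hn_0\asymp n^*$, Lemma EC.6 proves the claim for the random instance, and hence for some fixed instance. ∎

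### EC.3.4. Proof of Theorem 3(ii)

Let $\Xi=\{-1,1\}$ and $F(\theta;\xi)=C_F\xi$. In each round, keep the state with probability $\gamma$. Otherwise, redraw it with mean $\eta h(X)/C_F\in[-\frac12,\frac12]$. The objective is $f$, the kernel is Lipschitz in $\theta$, and the distance to stationarity after $t$ rounds is at most $\gamma^t$. Note that $1-\gamma\le2/\tau$.

Tell the algorithm whether each round was a redraw. Whatever states it chooses, its observations are then determined by a finite transcript of redraw indicators and redrawn signs. Let $P_v$ be the probability mass function of this transcript over $n_0$ censored rounds.

A redrawn sign has mean $\mu=\eta h_J/C_F$, with $|\mu|\le1/2$ and $\|\nabla_v\mu\|\le\zeta/C_F$. The score $\nabla_v\log P_v$ is a sum of $n_0$ martingale differences. Each has conditional second moment

$$(1-\gamma)\frac{\|\nabla_v\mu\|^2}{1-\mu^2}\le\frac{3\zeta^2}{\tau C_F^2}.$$

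As in Aras et al. (2019), apply the log-Sobolev inequality to $v\mapsto P_v$ at each transcript and sum. The mutual information $I$ between $v$ and the transcript satisfies

$$I\le\frac{3n_0\zeta^2}{2(D-1)\tau C_F^2}.$$

If $v$ were independent of the transcript, the phase would be short with probability at most $e^{-c_1D}$, by (EC.4). The data processing inequality for relative entropy therefore gives

$$\mathbb P(\text{short})\le\frac{I+\log2}{c_1D}.$$

This is at most $1/8$ for $n_0=\lfloor c_4\tau C_F^2D^2/\zeta^2\rfloor$, with $c_4$ small and $C$ in (5) large. Again $1\le n_0\le n^*$ and $Hn_0\asymp n^*$, so Lemma EC.6 completes the proof. ∎
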